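# Solving Stable Steiner Tree and Traveling Salesman Instances Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance is $\gamma$-stable if its optimal solution remains the unique optimum when each edge cost is multiplied by any factor between $1$ and $\gamma$. We prove three results on such instances. For every fixed $\varepsilon>0$, $(1+\varepsilon)$-stable Steiner tree instances in networks excluding a fixed minor can be solved, and the solution proved optimal, in polynomial time. For every fixed $\varepsilon>0$, $(1+\varepsilon)$-stable traveling salesman instances in the Euclidean plane can be solved with quasi-polynomially many arithmetic operations. In three dimensions, the traveling salesman problem remains NP-hard, under randomized reductions, for some constant stability $\gamma>1$.

**Keywords**

Steiner problem; Traveling Salesman Problem; Stability; Shrinking; Optimality Certificates

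## 1 Introduction

Exact algorithms solve remarkably large planar and geometric instances of the Steiner problem and the Traveling Salesman Problem (TSP). Their difficulty often lies in a very small remaining gap. Althaus, Polzin and Vahdati Daneshmand [3] close such gaps for the Steiner problem by splitting vertices and by the local cuts of Applegate et al. [5], which are obtained from small shrunken instances. They observe that these methods succeed particularly when the remaining defects are local. This raises the question of when subproblems of low complexity suffice to reach the exact optimum.

Approximation schemes do not answer this question. They are known for Euclidean instances [6, 23], for planar Steiner trees [9], and, with randomization, for minor-free networks [18]. But their error is a fraction of the whole solution, however little of it is still wrong.

We give improvement procedures whose error is a fraction of the *difference* between the current and the optimal solution. On instances that are stable in the sense of Bilu and Linial [7], repeating such a procedure yields the exact optimum.

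- In Section 3, we delete a bounded number of paths from a Steiner tree, shrink the remaining components, and reconnect them optimally. In minor-free networks, this solves all $(1+\varepsilon)$-stable instances in polynomial time and certifies the result (Theorem 1). It also gives a separation procedure that needs no heuristic choice of shrinks.

  Exchanges of this kind are familiar heuristics [27]. The analysis of local search by separators follows [11, 13, 24], and its use for stable instances follows work on clustering [17]. Stability $1+\varepsilon$ was previously treated for planar independent set and for covering and domination problems [4, 10]. For Steiner trees, Freitag et al. [16] obtained the threshold $1.562$ in a different, Euclidean model.

- In Section 4, we solve $(1+\varepsilon)$-stable TSP instances in the Euclidean plane in quasi-polynomial time (Theorem 2). The best earlier threshold we know of is $1.8$, obtained in polynomial time for all metrics by Mihalák et al. [22].

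  The obstacle is that a small change to a tour can affect connectivity far away, through parts of the tour that we cannot afford to patch. We use separators obtained by sampling, as in [1, 21, 26], and develop a way to carry parity and connectivity across them.

- In Section 5, we show that Theorem 2 does not extend to three dimensions, under a standard complexity assumption (Theorem 3). Thus stability separates the plane from space, although approximation schemes exist in both.

## 2 Definitions

A network $G=(V,E,c)$ is a connected graph with $n$ vertices, $m$ edges and positive edge costs. Given terminals $R\subseteq V$, a *Steiner tree* is a tree that contains $R$ and whose leaves are terminals. A Euclidean TSP instance consists of $n$ distinct points, the *cities*. Its edges, called *links*, are the segments between cities, and $c$ is their length. We identify solutions with their edge sets.

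A *$\gamma$-perturbation* of $c$ is a vector $c'$ with $c\le c'\le\gamma c$. It need not be a metric. An instance is *$\gamma$-stable* if one solution $T^*$ is the unique optimum for every $\gamma$-perturbation. Equivalently, $c(T\setminus T^*)>\gamma\,c(T^*\setminus T)$ for every solution $T\ne T^*$.

Throughout, $0<\varepsilon\le1$. In a $(1+\varepsilon)$-stable instance, the *gap* $g(T)=c(T)-c(T^*)$ therefore satisfies

$$\frac{\varepsilon}{3}\,c(T\triangle T^*)\le g(T)\le c(T\triangle T^*).\tag{1}$$

**Lemma 1** *In a $(1+\varepsilon)$-stable instance with $m$ edges, a procedure that multiplies the gap by at most $1-1/p$ in each step reaches $T^*$ in $O(pm\log(2m/\varepsilon))$ steps.*

**Proof** If $T\neq T^*$, then by (1) the most expensive edge of $T\triangle T^*$ has cost between $g(T)/m$ and $3g(T)/\varepsilon$. A fixed edge has its cost in this range during only $O(p\log(2m/\varepsilon))$ steps. ∎

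## 3 Delete, Shrink, and Reconnect: Steiner Trees

A *$k$-exchange* on a Steiner tree $T$ is the following operation.

```
EXCHANGE(T):
1  choose at most k edge-disjoint paths of T whose inner vertices
   are non-terminals of degree 2 in T
2  delete their edges and inner vertices from T
3  in G, shrink each remaining component of T to one vertex,
   which is a terminal if the component contains one
4  find a minimum Steiner tree in the shrunken network
```

Its *gain* is the cost of the deleted paths minus the cost of the tree in Line 4. The retained and new edges contain a Steiner tree of cost at most $c(T)$ minus the gain. We call $T$ *$k$-optimal* if no $k$-exchange has positive gain.

The shrunken instance has at most $k+1$ terminals. For fixed $k$, the best exchange can thus be found in time $n^{2k+O(1)}$ by the algorithm of Dreyfus and Wagner [14].

### 3.1 Correctness

We use a standard consequence of the separator theorem [2, 15]. For every $h$ there is a constant $\kappa$ with the following property. The $m$ edges of a multigraph without a $K_h$ minor can be partitioned into *regions* of at most $k$ edges, so that there are at most $\kappa m/\sqrt k$ pairs of a region and a vertex that it shares with another region.

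**Lemma 2** *Let $G$ have no $K_h$ minor, let $c\ge0$ and $\delta>0$, and put $M=e^{20/\delta}$ and $k=\lceil\kappa^2M^2\rceil$. For any two Steiner trees $T,T^*$, there are at most $n$ $k$-exchanges on $T$ whose gains sum to at least*

$$c(T)-c(T^*)-\delta\,c(T\triangle T^*).$$

**Proof** In $T\cup T^*$, shrink every component of the common subgraph $T\cap T^*$, including isolated common vertices. Let $Z$ be the set of resulting vertices. Suppress all other vertices of degree 2. We obtain a multigraph $H$ without a $K_h$ minor, of total cost $L=c(T\triangle T^*)$. It is the union of two edge-disjoint trees $A$ and $B$, the images of $T$ and $T^*$, whose common vertices are exactly $Z$. Every other vertex has degree at least 3.

*Scales.* For each vertex $v$ of $H$, fix a shortest path to $Z$, its *tail*. Let $\rho(v)$ be its length and $z(v)$ its last vertex. For an edge $e=uv$, the two tails and $e$ form a walk $P(e)$ of length $\pi(e)=\rho(u)+c(e)+\rho(v)$. Every edge at $v$ has $\pi\ge2\rho(v)$, and every edge on the tail of $v$ has $\pi\le2\rho(v)$.

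As in [8], root each tree in $Z$ and give each vertex outside $Z$ one preferred child. From such a vertex, step to any other child and follow preferred children until $Z$ is reached. These paths are edge-disjoint, so $\sum_{v\notin Z}(\deg v-2)\rho(v)\le L$. Since $\deg v\le3(\deg v-2)$, we get $\sum_e\pi(e)\le4L$.

Let $\nu(\theta)$ count the edges with $\pi\ge\theta$, and put $\theta_j=M^{j+u}$ for $j\in\mathbb Z$. For uniform $u\in[0,1)$, the mean of $\sum_j\theta_j\nu(\theta_j)$ is $\int_0^\infty\nu(\theta)\,d\theta/\ln M$. Hence we can fix $u$ so that

$$\sum_j\theta_j\nu(\theta_j)\le 4L/\ln M.\tag{2}$$

*Regions.* Fix $\theta=\theta_j$. Call an edge *light* if $\pi<\theta$, *heavy* if $\pi\ge M\theta$, and *middle* otherwise. A *node* is a component of the graph on $V(H)$ formed by the light edges. Call $v$ *low* if $\rho(v)<\theta/2$. The tail of a low vertex stays in its node. Every other vertex is a node by itself.

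Shrink the nodes and divide the middle edges into regions. A node is *special* for a region $Q$ if it is incident both with $Q$ and with a non-light edge outside $Q$. If $s(Q)$ counts these nodes, then

$$\sum_Q s(Q)\le\nu(\theta)/M+2\nu(M\theta).\tag{3}$$

We claim that the exchange deleting $A\cap Q$ has gain at least

$$c(A\cap Q)-c(B\cap Q)-2\theta|Q|-M\theta\,s(Q).\tag{4}$$

We may assume $A\cap Q\neq\emptyset$. It suffices to connect $Z$, starting from the edges $(A\setminus Q)\cup(B\cap Q)$ and paying at most the last two terms of (4).

*First repair.* Add the tails of all low ends of edges of $Q$, at cost at most $\theta|Q|$. Then add walks $P(e)$ of light edges as long as their ends lie in different components. Since $Z$ lies in at most $|Q|+1$ components, this also costs at most $\theta|Q|$. Within each node, the vertices of $Z$ and the ends of edges of $Q$ are now connected. We call them the *core* of the node.

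Call a component *relevant* if it contains a vertex of $Z$ or the core of a special node. There are at most $s(Q)+1$ relevant components, for the following reason. Every $z\in Z$ is connected in $A\setminus Q$ to an end $v$ of an edge of $A\cap Q$. If $v$ is not low, it has an edge in $A\setminus Q$ and is special. If $v$ is low, its node meets $Z$ and is incident with $Q$. Fix one node $X_0$ of this kind, and follow $B$ from the node of $v$ towards $X_0$. We stay in the same component until we reach $X_0$ or the next non-light edge is outside $Q$. In the latter case, the current node is special.

*Second repair.* Every edge of $A\setminus Q$ lies in a relevant component, because it is connected in $A\setminus Q$ to an end of an edge of $A\cap Q$ that is low or special. Label each vertex $v$ of $A$ by its own component if that is relevant, and otherwise by the component of $z(v)$. An edge $e$ of $A$ whose ends have different labels belongs to $Q$, and $P(e)$ joins the two components at cost less than $M\theta$. Since $A$ is connected, at most $s(Q)$ such walks connect $Z$. This proves (4).

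*Summation.* By (3), the repair terms for one $\theta$ sum to at most $3\theta\nu(\theta)+2M\theta\,\nu(M\theta)$. By (2), their sum over all $j$ is at most $20L/\ln M=\delta L$. Every edge of positive cost is middle exactly once, and $c(A)-c(B)=c(T)-c(T^*)$. Finally, at most $n$ regions contain an edge of $A$. The others can be omitted, since (4) is not positive for them. ∎

From now on, let $k$ be the value for $\delta=\varepsilon/6$. Given $T$, let $c^+$ and $c^-$ arise from $c$ by multiplying and dividing, respectively, the costs outside $T$ by $1+\varepsilon$.

**Lemma 3** *If $G$ has no $K_h$ minor and $T$ is $k$-optimal for $c\geq 0$, then $T$ is a minimum Steiner tree for $c^+$.*

**Proof** For every Steiner tree $T^*$, Lemma 2 gives $c(T\setminus T^*)\le\frac{1+\delta}{1-\delta}\,c(T^*\setminus T)\le(1+\varepsilon)\,c(T^*\setminus T)$. ∎

### 3.2 Termination

**Theorem 1** *Fix $h$ and $\varepsilon$, and consider networks without a $K_h$ minor.*

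1. *There is a polynomial-time algorithm that either returns a minimum Steiner tree or correctly reports that the instance is not $(1+\varepsilon)$-stable.*
2. *For integer costs, a $(1+\varepsilon)$-perturbation and a minimum Steiner tree for it can be found in time polynomial in $n$ and the largest cost. No stability is needed for this.*

**Proof** Repeatedly apply the best $k$-exchange. On a stable instance, Lemma 2 and (1) show that its gain is at least $g(T)/(2n)$. Stop after the number of steps given by Lemma 1, and test whether $T$ is $k$-optimal for $c^-$.

If it is, Lemma 3 shows that $T$ is optimal for $(c^-)^+=c$. If the instance is stable, the test succeeds: we have $T=T^*$, and this tree is optimal for the perturbation $(1+\varepsilon)c^-$.

For the second part, continue until $T$ is $k$-optimal and apply Lemma 3. Each step gains at least 1. ∎

In the terminology of [20], the second part is a $(1+\varepsilon)$-certified algorithm.

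### 3.3 Separation

Let $\mathcal P$ be the dominant of the convex hull of the Steiner trees. Given a tree $T$ and a point $x\ge0$, let $x^+$ arise from $x$ by multiplying its entries outside $T$ by $1+\varepsilon$.

**Corollary 1** *For fixed $h$ and $\varepsilon$, in networks without a $K_h$ minor, one can do one of the following in polynomial time: find an inequality that is valid for $\mathcal P$, tight at $T$ and violated by $x$; or conclude that $x^+$ satisfies every valid inequality that is tight at $T$.*

**Proof** The vectors $a\in[0,1]^E$ for which $T$ is $k$-optimal form a polytope, and EXCHANGE provides a separation oracle for it. Minimize $a\cdot x^+-a(T)$ over this polytope by the ellipsoid method. If the minimum is negative, then $x$ violates $a^+\cdot y\ge a(T)$, which is valid by Lemma 3. Otherwise the second conclusion holds, since the polytope contains every suitably scaled vector $a\ge0$ for which $T$ is optimal. ∎

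## 4 Tours in the Plane

In this section we count exact arithmetic operations, including square roots.

**Theorem 2** *For every fixed $\varepsilon>0$, the optimal tour of a $(1+\varepsilon)$-stable TSP instance in the Euclidean plane can be found with $n^{O(\log^{20}n)}$ operations.*

Moving each city by at most $\varepsilon/20$ times the minimum distance preserves the optimum and leaves the instance $(1+\varepsilon/2)$-stable. We may therefore assume that no three cities are collinear. The optimal tour $T^*$ is then a simple polygon. Any tour can be made simple by $O(n^3)$ uncrossing steps, none of which lengthens it [19].

Let $T$ be the current simple tour. Let $G$ be the plane graph formed by all links, with a vertex at every crossing, and let $d$ be its distance function. We regard links as paths in $G$.

### 4.1 Separators

Let $U$ be the vertex set of a union of $p\ge1$ connected subgraphs of $G$, called *sites*. Fix a shortest-path forest rooted at $U$. The path in this forest from a vertex to $U$ is a *spoke*, and its last vertex is its *foot*. The next lemma is a form of the Voronoi separators of [21, 26].

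**Lemma 4** *From the sites one can list $n^{O(\sqrt p)}$ partitions $(S,V_1,V_2)$ of $V(G)$. In each of them, $S$ consists of $U$ and $O(\sqrt p)$ spokes, and no edge joins $V_1$ to $V_2$. For any nonnegative vertex weights, some listed partition has at most $2/3$ of the weight in each $V_i$.*

**Proof** Extend the forest inside $U$ to a spanning forest with at most $p$ trees, and triangulate $G$. The duals of the non-forest edges form a connected planar graph $\Psi$ with maximum degree 3 and cycle rank less than $p$. Repeatedly removing leaves and suppressing vertices of degree 2 leaves $O(p)$ vertices, so $\Psi$ has treewidth $O(\sqrt p)$.

Move each vertex weight to an incident face. There is a nonempty set $\Sigma$ of $O(\sqrt p)$ faces such that the at most $3|\Sigma|$ components of $\Psi-\Sigma$ can be grouped into two classes, each with at most $2/3$ of the weight. Let $S$ consist of $U$ and the spokes from the corners of the faces in $\Sigma$.

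The boundary of either class is a subgraph with even degrees, and its non-forest edges are sides of faces in $\Sigma$. Suppose it has a vertex outside $S$, and choose one deepest in the shortest-path forest. Its children are also outside $S$. So only its parent edge can belong to the boundary, a contradiction.

Thus all faces at a vertex outside $S$ belong to one class, which defines $V_1$ and $V_2$. To obtain the list, try all sets $\Sigma$ and all groupings. ∎

### 4.2 The Procedure

We allow solutions that are disconnected or have wrong parities, and charge for their repair.

For a multiset $X$ of links, let $\kappa_t(X)$ count the components of the graph on the cities formed by $X$ and all links shorter than $t$. The cheapest way to make $X$ connected costs $\operatorname{mst}(X)=\int_0^\infty(\kappa_t(X)-1)\,dt$. Define

$$\operatorname{def}_t(A\mid X)=\kappa_t(X)-\kappa_t(X\cup A),\qquad \operatorname{Def}(A\mid X)=\int_0^\infty\operatorname{def}_t(A\mid X)\,dt .$$

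The first quantity is the rank of $A$ in a contracted graphic matroid. It is therefore subadditive in $A$, and it does not increase when $t$ or $X$ grows.

Let $\partial X$ be the set of odd-degree vertices of $X$, and write $+$ for the symmetric difference of vertex sets. For an even set $O\subseteq V(G)$ and $B\subseteq E(G)$, let $\operatorname{join}_B(O)$ be the minimum cost of an edge set $J$ with $\partial J=O$, where the edges of $B$ are free.

A subproblem is a triple $(A,O,B)$ with $A\subseteq T$. The *value* of $X$ for it is

$$c(X)+2\operatorname{Def}(A\mid X)+\operatorname{join}_B(\partial X+\partial A+O).$$

It can be computed by spanning tree and matching algorithms. A solution of $(T,\emptyset,\emptyset)$ gives a tour of length at most its value: add a matching of its odd cities, add the connecting links twice, and shortcut.

For $0<\delta\le1$, put

$$\Lambda=\lceil\log_2(n/\delta)\rceil+1,\qquad r=\lceil\Lambda^6/\delta^2\rceil,\qquad M=e^{1/\delta},\qquad q=C\Lambda Mr^3,$$

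where $C$ is a sufficiently large constant. We call the following procedure on $(T,\emptyset,\emptyset)$.

```
SOLVE(A, O, B):
1  take X = A as a candidate
2  if the recursion depth is less than CΛ, forall choices of
       sets D0 ⊆ A and N0 of at most q links each,
       at most q sites, each a city or a subpath of T,
       a partition (S, V1, V2) listed by Lemma 4,
       a union B' of at most q spokes,
       even sets O1, O2 of at most q vertices each:
3      Ai := the links of A \ D0 lying entirely in Vi   (i = 1, 2)
4      A0 := the other links of A \ D0
5      Xi := SOLVE(Ai, Oi, B ∪ B')                      (i = 1, 2)
6      take the multiset union of N0, A0, X1, X2 as a candidate
7  return a candidate of least value
```

This takes $n^{O(q\Lambda)}$ operations, which is $n^{O(\log^{20}n)}$ for fixed $\delta$. By subadditivity, the value of the candidate in Line 6 exceeds the sum of the two recursive values by at most

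$$c(N_0)+c(A_0)+2\operatorname{Def}\big(D_0\mid N_0\cup(A\setminus D_0)\big)+c(B')+\operatorname{join}_{B\cup B'}(\partial N_0+\partial D_0+O+O_1+O_2).\tag{5}$$

### 4.3 Wires and Ties

The objects defined from here on are used only in the analysis. Assume $T\ne T^*$, and put

$$D=T\setminus T^*,\qquad N=T^*\setminus T,\qquad L=c(D)+c(N),\qquad\theta_0=\delta L/n .$$

The following sparsity argument is known from [12].

**Lemma 5** *Suppose no 2-opt move shortens $T$ by $\theta_0$ or more. For any point $s$ and any $\lambda>0$, consider the links of $D\cup N$ with length in $[\theta_0,\lambda]$ that pass within their own length of $s$. Their total length is $O(\lambda)$.*

**Proof** Orient either tour, and consider such links with length in $[\ell,2\ell)$, where $\ell\ge\theta_0$. Their ends are within $4\ell$ of $s$. If there are more than a constant number of them, two have their starts within $\ell/4$ of each other, and likewise their ends. The 2-opt move on these two gains more than $\ell$, which is impossible in both tours. Now sum over $\ell=2^i\theta_0$. ∎

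Let $K\subseteq G$ be the union of the links of $D\cup N$. Since both tours are simple, a common link meets $K$ at most in its ends.

The *scales* are the numbers $\theta=2^i\theta_0$, $i\ge0$, that do not exceed the length of the longest link of $D$. There are at most $\Lambda$ of them. For a scale $\theta$, we use the following terms.

- A component of $K$ is *long* if its total length is at least $\theta$, and *short* otherwise.
- A *$\theta$-tie* is a path in $K$ of length less than $\theta$ between two cities.
- A *$\theta$-wire* is a subpath of $T$, other than a single link of $D$, whose ends are cities in $K$ and whose inner cities lie in no long component.

If a component of $K$ meets a wire anywhere except at its ends, it contains an inner city of the wire and is short. In particular, all links of $D$ on a $\theta$-wire are shorter than $\theta$.

**Lemma 6** *For each scale $\theta$, there is a connected graph $\Gamma_\theta$ on a set of cities that includes the ends of all links of $D$ of length at least $\theta$. It has $O(L/\theta)$ edges. Each edge is a $\theta$-tie, a $\theta$-wire, or a link of $N$ of length at least $\theta$. No two of its wires share a link.*

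**Proof** Mark the cities in long components. Choose a maximal set $P$ of marked cities with pairwise distance at least $\theta$ within $K$. Their open balls of radius $\theta/2$ in $K$ are disjoint and each has length at least $\theta/2$, so $|P|\le2L/\theta$. Join every other marked city by a tie to a member of $P$. This gives $|P|$ stars.

Take these ties, the links of $N$ in long components, and all of $T$ except the links of $D$ in long components. In this graph every city reaches a marked city, so there are at most $|P|$ components. Adding the rest of $N$ would give a supergraph of $T^*$. Hence fewer than $|P|$ links of $N$ from short components make the graph connected. Add them, and mark their ends as further one-city stars.

Cut $T$ at the marked cities. Each piece that we use is a wire, or a single link of $D$ in a short component, which is a tie. Links of $N$ shorter than $\theta$ are ties as well. Shrink the stars and choose a spanning tree. Keep its edges, together with the star ties that lead to their ends or to the ends of links of $D$ of length at least $\theta$. ∎

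### 4.4 Correctness

**Lemma 7** *Under the assumption of Lemma 5, SOLVE returns a solution of value at most $c(T^*)+O(\delta L)$.*

**Proof** We specify one choice in Line 2 for each call in a binary recursion tree, and then sum (5).

*Items.* Each call *holds* weighted items, all of which are paths in $G$. The first call holds each link $e\in D\cup N$ with weight $\max(c(e),\theta_0)$. It also holds the ties of every $\Gamma_\theta$ with weight $\theta$, and the wires with weight $2\theta$. The links weigh at most $3L$ together, and all items weigh $O(\Lambda L)$.

Call the numbers $M^{j+u}$, $j\in\mathbb Z$, *thresholds*. Let $\tau(e)$ be the largest threshold not exceeding the weight of the link $e$. Averaging over $u\in[0,1)$, we can fix $u$ so that

$$\sum_{e\in D\cup N}\tau(e)\le 3L/\ln M=3\delta L.\tag{6}$$

Decompose $D\cup N$ into closed trails, once and for all. A *run* of a call is a maximal sequence of consecutive links of a trail that the call holds. A run that is a whole trail has no ends.

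*Invariants.* A call has a set of vertices called *anchors*, a larger set of *hubs*, and, for each scale $\theta$ that has not been retired, a set of *$\theta$-loose* cities. We maintain three properties.

- **(I1)** The held links of $D$, and the common links on held wires, belong to $A$.
- **(I2)** For each unretired scale $\theta$, each end of a held link of $D$ of length at least $\theta$ is connected to a $\theta$-loose city or to a city within $2\theta$ of an anchor. The connection uses, as edges, held $\theta$-ties, $\theta$-wires and links of $N$ of length at least $\theta$.
- **(I3)** Each end of a run has a *lead*, a walk to a hub. Apart from edges of $B$, it uses only part of one previously lost link (see Step 4). The set $O$ is the sum modulo 2 of the hubs at which the leads end.

Initially, one end of the longest link of $D$ is the only anchor, and there are no loose cities or leads. The invariants hold by Lemma 6.

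Let $W$ be the weight held by a call. If $W=0$, then $O=\emptyset$, and we take $X=A$, of value $c(A)$. Otherwise, let $\lambda$ be the largest threshold not exceeding $W/r^3$, put $\sigma=W/r$, and perform four steps.

*Step 1: Execute the heavy links.* Let $D_0$ and $N_0$ be the held links of $D$ and $N$ with weight greater than $\lambda$. There are at most $Mr^3$ of them. They cease to be held, and their ends become hubs. Retire all scales $\theta>\lambda$, with their ties and wires. For each remaining scale, declare the ends of the links of $N_0$ loose.

*Step 2: Trim the wires.* The *mass* of a component of $K$ is the weight of the held items with an end in it. The masses sum to at most $2W$. The *load* of a subpath of $T$ is the total mass of the components containing its inner cities.

There are $O(n^2)$ subpaths. By sampling in proportion to mass, we can choose $O(r^2\log n)$ components so that every subpath of load greater than $W/r^2$ has an inner city in a chosen component. Put an anchor in each chosen component.

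If a $\theta$-wire has cities in chosen short components, cut it at the first and the last such city. These cities are within $\theta$ of anchors. Keep the two outer parts, if nontrivial, as wires of weight $\theta$ each. If the wire was trimmed before, keep only the part at its original end, since its other end is already near an anchor.

This preserves (I2) and does not increase the total weight. New ends lie in chosen components, and no held wire now has an inner city in such a component. Thus every held wire has load at most $W/r^2$.

*Step 3: Choose the separator.* The *representative* of a wire is the wire itself. That of a link or tie is one of its ends. There are polynomially many balls in $G$. By sampling in proportion to weight, we can choose at most $r$ items with the following property:

(∗) If an open ball contains no vertex of a chosen representative, then the items whose representatives meet it weigh $O(W\log n/r)$.

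Take the chosen representatives as sites. Add $O(r)$ one-city sites, at least one, so that every point on a run of length at least $\sigma$ is within distance $\sigma$ of a site. This is possible because held links have length at most $\lambda\le\sigma/2$.

Place the weight of each item at one of its ends, and take a balanced partition $(S,V_1,V_2)$ from Lemma 4. Let $B'$ consist of the parts of its spokes within distance $\sigma$ of their feet, so that $c(B')=O(W/\sqrt r)$. The one-city sites, the ends of the wire sites and the feet become anchors. Let $Q$ consist of these new anchors and the vertices of $B'$.

*Step 4: Distribute the items.* Every item meeting $S$ is *lost*. So are all links of any run meeting $S\setminus Q$. Each other item lies in $V_1$ or $V_2$ and passes to the corresponding call, which therefore holds weight at most $2W/3$.

Call a lost item *harmless* if it is a link shorter than $\theta_0$, or a $\theta$-tie whose ends are within $2\theta$ of an anchor. We claim that the other lost items have total weight

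$$O(W\log n/\sqrt r).\tag{7}$$

There are three cases.

1. *A wire site $Z$, away from its ends.* A link, tie or run meeting $Z$ there lies in a component counted in the load of $Z$. A wire meeting $Z$ either has an end at an inner city of $Z$, and is counted in the load too, or contains an end of $Z$ and falls under the next case. The loads of all sites sum to at most $W/r$.

2. *A one-city site or an end of a wire site.* At most four links, and at most two wires of each scale, contain this city. They weigh $O(\lambda)$. Ties through it are harmless. The total is $O(r\lambda)$.

3. *A spoke from $v$ to its foot $s$.* The open ball of radius $d(v,s)$ around $v$ avoids all sites, so (∗) applies to it. A wire meeting the spoke outside $s$ meets this ball.

   A link or tie meeting the spoke at $x$ lies in the ball if its length is less than $d(x,s)$. Otherwise it is harmless or is counted by Lemma 5.

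   A run meeting the spoke at $x\notin Q$ has $d(x,U)=d(x,s)>\sigma$. It is therefore shorter than $\sigma$ and lies in the ball.

   Each of the $O(\sqrt r)$ spokes thus contributes $O(W\log n/r+\lambda)$.

This proves (7).

We now restore the invariants. Declare the ends of lost $\theta$-wires and of non-harmless lost $\theta$-ties $\theta$-loose. Declare the ends of a lost link of $N$ loose for all scales up to its length. Pass each loose city to the side containing it, if any, and pass all anchors and hubs to both sides.

Property (I1) is immediate. For (I2), follow the old connection up to its first lost item. This initial part avoids $S$, so it stays on one side, and it ends at a loose city or near an anchor.

For (I3), a new end of a run is adjacent to an executed link or to a lost link. In the first case it is a hub. In the second case that link meets $Q$, since otherwise the whole run would have been lost. The new lead follows the link to $Q$ and, if necessary, follows $B'$ to a foot. The leads define $O_1$ and $O_2$.

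Every item weighs at least $\theta_0$, so the depth is $O(\Lambda)$. A call has $O(\Lambda^2r^2)$ anchors and $O(\Lambda Mr^3)$ hubs. All our choices therefore occur in Line 2.

*Summing the terms of (5).* The sum of $W$ over all calls is $O(\Lambda^2L)$. By (7) and the choice of $r$, the non-harmless lost items weigh $O(\delta L)$ in total. The links shorter than $\theta_0$ have total length at most $2\delta L$. The costs $c(B')$ also sum to $O(\delta L)$.

Every link of $D\cup N$ is eventually executed or lost. Hence the terms $c(N_0)+c(A_0)$, together with the values $c(A)$ at the leaves, sum to at most $c(T^*)$ plus the length of the lost links of $D$.

By (I3), the set $\partial N_0+\partial D_0+O+O_1+O_2$ is the boundary of the links lost in the call together with the leads created or abandoned in it. Each lost link serves at most two leads, and each lead is counted at most twice. So the join terms sum to at most five times the length of the lost links.

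It remains to bound the terms $\operatorname{Def}$. Write $f_t=\operatorname{def}_t(D_0\mid N_0\cup(A\setminus D_0))$. Since $f_t$ is non-increasing and vanishes once $t$ exceeds all link lengths in $D$,

$$\int_0^\infty f_t\,dt\le5\theta_0|D_0|+\sum_\theta5\theta f_{5\theta}.$$

The first term sums to $O(\delta L)$ over all calls. The scales $\theta\le\lambda$ contribute $O(\lambda|D_0|)$. As $\lambda\le\tau(e)$ for each executed link $e$, this sums to $O(\delta L)$ by (6). A scale retired in an earlier call contributes nothing, because all links still held are shorter than it.

Now let $\theta$ be retired in this call, and apply (I2) as it stood at the start of the call. All links of $N$ used there belong to $N_0$. The ends of a tie are closer than $\theta$. By (I1), a wire consists of links of $A\setminus D_0$ and links shorter than $\theta$. Cities within $2\theta$ of the same anchor are closer than $5\theta$ to each other. Consequently,

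$$f_{5\theta}\le\#\{\theta\text{-loose cities}\}+\#\{\text{anchors}\}-1 .$$

This is zero in the first call. In any other call, $\theta\le W'/r^3$, where $W'$ is the weight held by its parent. The anchors therefore contribute $O(\Lambda^2W'/r)$, which sums to $O(\delta L)$.

Finally, each declaration of a $\theta$-loose city is counted in at most one call, at cost $5\theta$. The declarations of Step 1 cost $O(\lambda)$ per executed link. Those of Step 4 cost a constant times the non-harmless lost weight. Both totals are $O(\delta L)$. ∎

### 4.5 Termination

**Proof of Theorem 2** Choose $\delta$ as a small constant multiple of $\varepsilon$, so that by (1) the error in Lemma 7 is at most $g(T)/2$. In each round, uncross $T$ and compute both the best 2-opt move and the tour given by SOLVE. Continue with the better result if it is shorter than $T$, and stop otherwise.

If $T\ne T^*$, either the 2-opt move gains at least $\theta_0\ge\delta g(T)/n$, or SOLVE halves the gap. By Lemma 1, we reach $T^*$ after polynomially many rounds. ∎

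## 5 Tours in Space

In three dimensions, the common part of two tours can connect their differences in an arbitrary pattern. This allows a reduction.

**Theorem 3** *There is a constant $\gamma>1$ with the following property. If $\gamma$-stable Euclidean TSP instances with integer coordinates in $\mathbb R^3$ can be solved in polynomial (quasi-polynomial) time, then every problem in NP has a randomized polynomial-time (quasi-polynomial-time) algorithm.*

We use a theorem of Paradise [25]. There are constants $b$ and $\beta>0$ and a polynomial-time reduction from SAT to 3SAT with the following properties:

- The number of satisfying assignments is preserved.
- Each variable occurs in at most $b$ clauses.
- If the formula is satisfiable, an assignment at Hamming distance $t$ from the nearest satisfying assignment violates at least $\beta t$ clauses.

By [28], it suffices to find the satisfying assignment of such a formula when it is unique.

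**Proof** *Exact cover.* Create an element for each variable $x$ and each clause $C$, and elements $(x,C,0)$ and $(x,C,1)$ for each occurrence. For each value $a$ of $x$, create a set consisting of $x$ and all elements $(x,C,a)$. For each assignment $\alpha$ of the variables of $C$ that satisfies $C$, create a set consisting of $C$ and all elements $(x,C,1-\alpha(x))$. Duplicate the variable and clause elements so that all sets have the same constant size $p\ge4$.

Exact covers correspond bijectively to satisfying assignments. Let $\mathcal S^*$ be the unique one.

Suppose a family $\mathcal S$ covers all but $t$ elements exactly once. Read off the value of each variable for which $\mathcal S$ has exactly one set, and assign the others arbitrarily. All but $O(t)$ clauses are satisfied and have exactly the corresponding set in $\mathcal S$. So the assignment is within distance $O(t)$ of the satisfying one, and

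$$|\mathcal S\triangle\mathcal S^*|=O(t).\tag{8}$$

*The instance.* For each set, take a cycle of length $2(p+1)$, a *switch*, with edges labelled *on* and *off* alternately. Assign its off edges to its $p$ elements and to one additional root element shared by all switches. For each element, join its off edges into a single cycle, its *loop*, by new paths of at least two edges, called *cables*.

With suitably subdivided cables, this graph is an induced subgraph of a part of the grid $\mathbb Z^3$ of polynomial size. To see this, draw the switches as well-separated translates of a horizontal rectangle with both sides at least 2. Let the cables leave alternately upward and downward, and turn outward at well-separated heights. Then complete them by disjoint paths in the grid of spacing 2.

Its vertices are the cities. In each switch, move one non-corner city by a small rational constant $\eta$ along its off edge, towards its neighbor. The graph edges now have length within $\eta$ of 1. All other links, called *irregular*, have length at least $1.3$. Using the on edges of a switch instead of its off edges costs exactly $2\eta$ more. Scaling makes the coordinates integral.

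Starting from the loops, turn on the switches of $\mathcal S^*$. Each of them merges $p$ new loops into the root cycle, so we obtain a tour $T^*$.

*Stability.* Let $T$ be any tour, with $u$ irregular links of total length $U\ge1.3u$. Every cable edge has an end of degree 2, so at most $2u$ cable edges are missing from $T$.

Call a switch *clean* if all cable edges at it are in $T$ and no irregular link of $T$ ends at it. All but $O(u)$ switches are clean, and a clean switch is entirely on or entirely off. Let $\mathcal S$ be the family of clean switches that are on.

The loop of an uncovered element is not contained in $T$, so it has an unclean switch or a missing cable edge. Hence $O(u)$ elements are uncovered. Let $y$ be the number of surplus coverings, summed over all elements. Then $p(|\mathcal S|-|\mathcal S^*|)\ge y-O(u)$.

Both tours have the same number of links. For sufficiently small $\eta$, it follows that

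$$c(T)-c(T^*)\ \ge\ U-u-O(\eta u)+2\eta(|\mathcal S|-|\mathcal S^*|)\ \ge\ U/10+2\eta y/p .$$

A link of $T\setminus T^*$ is irregular, or lies on a switch that is unclean or in $\mathcal S\triangle\mathcal S^*$. By (8), $c(T\setminus T^*)=O(U+y)$. Thus $c(T)-c(T^*)\ge\mu\,c(T\setminus T^*)$ for a constant $0<\mu<1$. The instance is $\gamma$-stable for every $\gamma<1/(1-\mu)$, and $T^*$ reveals the satisfying assignment.

For an arbitrary formula, we run the assumed algorithm up to its time bound and check the assignment it yields. ∎

## 6 Concluding Remarks

Any fixed stability above 1 suffices for exact solution of minor-free Steiner instances in polynomial time, and of Euclidean TSP instances in the plane in quasi-polynomial time. In both cases, the reason is that the error of an improvement step can be charged to the edges that still have to change. The exponents are far too large for the procedures to be used as stated.

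Theorem 2 is weaker than Theorem 1 in two respects: its running time is not polynomial, and it gives no certificate of optimality without the promise of stability. Removing either restriction remains open.

Our certificate for Steiner trees is built around the candidate tree. We have not shown that the directed cut relaxation, strengthened by the local cuts of [3] on boundedly many vertices, reaches the integer optimum on all $(1+\varepsilon)$-stable planar instances. It would be interesting to know whether it does.
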